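\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Spp}{\mathbb S_{\succ}}
\newcommand{\bB}{\mathbf B}
\newcommand{\bD}{\mathbf D}
\newcommand{\bH}{\mathbf H}
\newcommand{\bN}{\mathbf N}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\id}{\mathsf{id}}
\newcommand{\ud}{\mathrm d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\wt}{\widetilde}
\newcommand{\cO}{\mathcal O}

\begin{document}

\title[Identification of a Thin Market from Price Impact]{Generic Identification of a Thin Market from the Price Impact in a Single Security}
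\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask what a trader can learn about her counterparties from her own price impact, in the thin market of Anthropelos and Kardaras. Suppose that she may trade only one security, that at least three counterparties trade all securities, and that she observes her price impact exactly as her risk tolerance varies. For almost every such market, and among markets with no more traders or securities, this one scalar function determines the number of traders, the number of securities, and each counterparty's covariance matrix per unit of risk tolerance. The only ambiguity is a relabelling of traders and a linear repackaging of the securities that she cannot trade. Disagreement is essential: under common beliefs those securities are invisible to her. A trader with full access who can vary her whole covariance matrix identifies every market, participation restrictions included.
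\end{abstract}

\maketitle

\section*{Introduction}

\subsection*{Discussion}

Price takers with mean--variance preferences can be aggregated. However much they disagree, their total demand is that of a single investor holding a consensus belief~\cite{Lin69}. Someone who trades against them learns this consensus, and cannot even tell how many they are.

Anthropelos and Kardaras~\cite{AK} study the strategic version of this market. Their traders submit linear demand schedules, disagree about the covariance matrix of payoffs, and may be barred from some securities. Each trader still faces a linear residual supply, so one equilibrium shows her no more than it would among price takers. There is, however, a feedback. If she becomes more risk tolerant, her demand becomes more elastic. This lowers the price impact of her counterparties, who revise their own demands, and so \emph{her own} price impact changes. The size of each revision depends on the beliefs of the trader who makes it.

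This leads to our question: \emph{how much of the market can be recovered from the response of one trader's price impact to her own characteristics?}

Restricted participation makes the question sharper. A trader confined to one security sees a single number, and has a single parameter to vary. It is shown in~\cite[Theorem 2.2]{AK} that, under common beliefs, the prices of commonly traded securities are insulated from restrictions elsewhere. On the other hand, by~\cite[Proposition 2.3]{AK}, price impacts respond monotonically to everyone's covariance matrix. One may therefore expect that, when traders disagree, some information about the other securities reaches her. We show that, for almost every market, all of it does, apart from the way in which those securities are packaged.

\subsection*{Contributions}

Counterparty $i$ enters the model through a matrix $B_i$, which is risk tolerance times the inverse of the subjective covariance matrix, and a vector $g_i$ of expected payoffs net of hedging needs.

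Our main result, Theorem~\ref{thm:main}, concerns an observer who trades only one of $d\geq2$ securities, against $n\geq3$ unrestricted counterparties. For almost every $(B_1,\dots,B_n)$, her price impact as a function of her risk tolerance singles out the market among all such markets with at most $n$ counterparties and $d$ securities. It does so up to relabelling traders and repackaging the other securities, neither of which she could possibly detect. The price of her security then determines all the vectors $g_i$, up to a common shift in the valuation of the other securities. If she also watches the other prices and her impact on them, only the relabelling remains. Among markets of a given size, finitely many observations suffice, and Proposition~\ref{prop:finite} determines their generic number to within one.

Some exceptional set is unavoidable. If the counterparties agree on the betas of the other securities against hers, her own price impact tells her nothing about those securities (Remark~\ref{rem:blind}).

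As a simpler first step, Theorem~\ref{thm:full} treats an observer who has full access and can vary her whole matrix $B_0$. Here there are no exceptions and no bound on the number of counterparties, who may face arbitrary restrictions subject to the existence of equilibrium. In particular, a thin market has no representative traders: the counterparties cannot be replaced by any other group without the observer noticing.

\subsection*{Connections with existing literature}

The model belongs to the demand-schedule tradition of Kyle~\cite{Kyl89}, Rostek and Weretka~\cite{RW15} and Malamud and Rostek~\cite{MR17}. Existence and global uniqueness under heterogeneous covariance matrices and restrictions are due to~\cite{AK}, which is the closest work. Bizzarri~\cite{Biz26} obtains uniqueness in a related network game by means of a potential. These papers go from primitives to price impact. We know of no earlier result in the opposite direction for this model.

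The idea that rotating a demand curve exposes market power goes back to Bresnahan~\cite{Bre82}, who uses it to identify an industry conduct parameter. Our observer performs such a rotation. The reaction of investors' elasticities to one another is estimated in~\cite{HHL25}. Known ways of recovering \emph{individual} characteristics use individual data, such as bid schedules~\cite{HP08}, or the dependence of competitive prices on each agent's endowment~\cite{KCEP02}. We observe no counterparty separately, and perturb none directly.

The equilibrium equations have the form of the series--parallel recursion for the conductance of a regular tree~\cite{LP16}, here with matrix conductances, and the potential $\Psi$ in our proof is the corresponding Bethe free energy (compare~\cite{YFW05}). Inverse problems for matrix conductances on finite graphs are studied through their linearisation in~\cite{GV18}. Our conclusion is global. The strategy of differentiating the data and reconstructing the object from the derivative is borrowed from generic Torelli theorems in algebraic geometry~\cite{Don83,CDT87}. The passage from a function to finitely many observations is in the spirit of~\cite{Son02}.

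\subsection*{Structure of the paper}

Section~\ref{sec:model} recalls the model and treats the observer with full access. Section~\ref{sec:single} contains the results for a single security, and Section~\ref{sec:conclusion} discusses their scope. Proofs are collected in Appendix~\ref{app}.

\section{Price Impact and Identification with Full Access}\label{sec:model}

\subsection{Traders, securities and notation}

Securities are indexed by $K=\{1,\dots,d\}$. Trader $0$ is the \emph{observer}, and traders $1,\dots,n$ are her \emph{counterparties}. Trader $i$ has access to a nonempty set $K_i\subseteq K$, and $\pi_i$ is the projection of $\R^d$ on the corresponding coordinate subspace $\mathcal X_i$. Her gain from a position $q\in\mathcal X_i$ bought at prices $p$ is
\[
q^\top(g_i-p)-\tfrac12\,q^\top B_i^{-\mathcal X_i}q .
\]
Here $g_i\in\mathcal X_i$, the matrix $B_i$ is symmetric and positive semidefinite with range $\mathcal X_i$, and the superscript denotes inversion on $\mathcal X_i$. In the CARA--normal setting $B_i=\delta_iC_i^{-\mathcal X_i}$, where $\delta_i$ is risk tolerance and $C_i$ the subjective covariance matrix. Thus $B_i$ determines the set $K_i$, and the trader's correlations and relative volatilities on it.

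We write $\Spp$ for the positive definite $d\times d$ matrices, $\preceq$ for the semidefinite order, and $e_k$ for coordinate vectors. ``Almost every'' refers to Lebesgue measure.

\subsection{Equilibrium}

Trader $i$ submits the demand $X_i(g_i-p)$, where $X_i\succeq0$ has range $\mathcal X_i$. Put $X=\sum_{i=0}^nX_i$ and $X_{-i}=X-X_i$. The slopes form a \emph{Nash equilibrium} if
\begin{equation}\label{eq:nash}
X_i=\big(B_i^{-\mathcal X_i}+\pi_iX_{-i}^{-1}\pi_i\big)^{-\mathcal X_i},\qquad 0\le i\le n .
\end{equation}
By~\cite[Theorem 1.5]{AK}, there is exactly one equilibrium when every security is available to at least three traders, which we always assume. The prices and the observer's \emph{price impact} are
\begin{equation}\label{eq:price}
p^*=X^{-1}\sum_{i=0}^nX_ig_i,\qquad \Lambda_0^*=X_{-0}^{-1}.
\end{equation}
We vary $B_0$, keeping $g_0$ and the counterparties fixed. A tilde marks the quantities of a second market, which has the same observer.

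\begin{rem}[Price-taking counterparties]
If the counterparties took prices as given, their total demand would be $\sum_{i\geq1}B_i(g_i-p)$, whatever the observer did. She could learn only $\sum_{i\ge1}B_i$ and $\sum_{i\ge1}B_ig_i$.
\end{rem}

\subsection{There are no representative traders}

The following is proved in \S\ref{app:full}.

\begin{thm}\label{thm:full}
Let $K_0=K$. Consider two groups of $n$ and $\wt n$ counterparties, with arbitrary restrictions such that in each group every security is available to at least two of them. Suppose that $\Lambda^*_0=\wt\Lambda^*_0$ for all $B_0$ in a nonempty open subset of $\Spp$. Then $n=\wt n$ and, after relabelling, $B_i=\wt B_i$ and $K_i=\wt K_i$ for all $i$.

If also $p^*=\wt p^{\,*}$ on that set, then the vectors $g_i-\wt g_i$ sum to zero over each class of counterparties with the same matrix $B_i$. In particular, $g_i=\wt g_i$ for all $i$ when these matrices are distinct.
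\end{thm}

\section{Heterogeneous Beliefs \& Identification from a Single Security}\label{sec:single}

From now on $K_0=\{1\}$, so that $B_0=b\,e_1e_1^\top$, where $b>0$ is proportional to the observer's risk tolerance. A \emph{market of size $(n,d)$} is a collection $\bB=(B_1,\dots,B_n)\in\Spp^n$ of $n\geq3$ unrestricted counterparties. The observer's own price impact is the number
\[
\lambda_{\bB}(b):=e_1^\top\Lambda_0^*e_1 .
\]

\subsection{What cannot be seen}

Let $M$ be an invertible matrix with $Me_1=e_1$. Replacing the payoff vector $S$ by $M^{-\top}S$ keeps the first security and repackages the others. It changes $(B_i,g_i)$ into $(MB_iM^\top,M^{-\top}g_i)$ for $i\ge1$, and $X_i$ into $MX_iM^\top$. Hence it affects neither $\lambda_\bB$ nor $p_1^*$.

\begin{defn}
Two markets of the same size are \textbf{equivalent} if, after relabelling, $\wt B_i=MB_iM^\top$ for all $i$, with one invertible $M$ such that $Me_1=e_1$.
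\end{defn}

\begin{rem}[Agreement hides the market]\label{rem:blind}
Suppose that the betas $(C_i)_{k1}/(C_i)_{11}$, $k\in K$, are the same for all counterparties, as they are under common beliefs. Replace each security $k\geq2$ by its residual against the first. All $B_i$ become block diagonal. By uniqueness, the equilibrium is the direct sum of the equilibria of the two blocks. Therefore $\lambda_\bB$ coincides with the price impact in a one-security market with parameters $\delta_i/(C_i)_{11}$, and does not even reveal that other securities exist.
\end{rem}

\subsection{Generic identification}

\begin{thm}\label{thm:main}
Let $n\geq3$ and $d\geq2$. Almost every market $\bB$ of size $(n,d)$ has the following property. Let $\wt\bB$ be any market of size $(\wt n,\wt d)$, with $3\le\wt n\le n$ and $1\le\wt d\le d$, such that $\lambda_{\wt\bB}=\lambda_\bB$ on an infinite set $\mathcal B\subseteq(0,\infty)$. Then:
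\begin{enumerate}
\item The markets have the same size and are equivalent. After relabelling, $\wt B_i=MB_iM^\top$ with $Me_1=e_1$.
\item If $p_1^*=\wt p_1^{\,*}$ on $\mathcal B$, then $M^\top\wt g_i=g_i+a$ for all $i\geq1$, where $a\in\R^d$ does not depend on $i$, and $a_1=0$.
\item If the observer's impacts on all prices agree, that is, $\Lambda_0^*e_1=\wt\Lambda_0^*e_1$ on $\mathcal B$, then $M=\id$. If in addition $p^*=\wt p^{\,*}$ on $\mathcal B$, then $\wt g_i=g_i$ for all $i$.
\end{enumerate}
\end{thm}

The second market is not assumed to be generic, or close to the first. The vectors $g_i$ are arbitrary, and $\mathcal B$ may be any small interval.

The proof occupies \S\ref{app:curve}--\S\ref{app:end}, and runs as follows. As $b$ varies, the equilibrium traces an arc of an algebraic curve, and the data on the arc determine the data on the whole curve. Away from the arc, this curve has a pole for each counterparty $i$, at the point where the observer's slope equals $-2\delta_i/(C_i)_{11}$. The poles alone give only one variance for each trader. The curve also passes through many solutions of the equilibrium equations without the observer, with slopes that need not be positive. These solutions force two generically indistinguishable markets to remain indistinguishable, after one linear change of coordinates, when the observer's security is replaced by any nearby portfolio. The poles then give each trader's variance for all those portfolios, and hence the whole matrix.

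\subsection{The number of observations}

Equivalence classes of markets of size $(n,d)$ depend on
\begin{equation}\label{eq:m}
m=m(n,d):=\frac{nd(d+1)}2-d(d-1)=nd+(n-2)\frac{d(d-1)}2
\end{equation}
parameters. One observation more than this is enough; see \S\ref{app:finite}.

\begin{prop}\label{prop:finite}
Let $n\ge3$ and $d\ge2$. For almost every $\bB$ and almost every $(b_1,\dots,b_{m+1})$, the numbers $\lambda_\bB(b_1),\dots,\lambda_\bB(b_{m+1})$ determine $\bB$ up to equivalence among markets of size $(n,d)$, whereas the first $m-1$ of them do not.
\end{prop}

\section{Conclusive Remarks}\label{sec:conclusion}

Strategic behaviour and disagreement play separate roles in these results. The first prevents traders from being aggregated. The second carries information from one security to another. Together they imply that barring a trader from a security does not, generically, keep her from learning what the others think of it. This also gives a strong form of the claim in~\cite{AK} that disagreement on covariances cannot be imitated by differences in risk aversion: generically, no inequivalent market of the same or smaller size imitates it, even in one security.

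Our statements concern exact observations of the static equilibrium. They provide no error bounds for noisy data, and do not cover counterparties who change their behaviour in order to conceal their beliefs. For a single-security observer, we have not described the exceptional set completely, excluded larger competing markets, or treated restricted counterparties.

\appendix
\section{Proofs}\label{app}

Below, the indices $i$ and $j$ range over the counterparties $1,\dots,n$.

\subsection{Proof of Theorem~\ref{thm:full}}\label{app:full}

We first express each slope through the total $X$, as in~\cite[Lemma A.10]{AK}, but allowing restrictions. By the Woodbury identity, \eqref{eq:nash} reads
\[
X_i=B_i-B_i(B_i+X_{-i})^{-1}B_i=X_{-i}-X_{-i}(B_i+X_{-i})^{-1}X_{-i}.
\]
This equation is invariant under congruence. When $X=\id$, it says that $2X_i\prec\id$ and $B_i=X_i(\id-X_i)(\id-2X_i)^{-1}$. The inverse of $w\mapsto w(1-w)/(1-2w)$ on $[0,1/2)$ is $f(t)=t+1/2-\sqrt{t^2+1/4}$. Therefore the equation of trader $i$ is equivalent to
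\[
X_i=\rho(B_i,X):=X^{1/2}f\big(X^{-1/2}B_iX^{-1/2}\big)X^{1/2}.
\]

Take an equilibrium with $B_0$ in the given open set, and let $X$ be any symmetric matrix near its total slope. Put $X_{-0}=\sum_i\rho(B_i,X)$, $X_0=X-X_{-0}$ and $B_0=(X_0^{-1}-X_{-0}^{-1})^{-1}$. This is an equilibrium, and $B_0$ is still in the open set. The second market has the same $X_{-0}$ at this $B_0$, hence the same $X_0$ and $X$. Thus $\sum_i\rho(B_i,X)=\sum_i\rho(\wt B_i,X)$ on an open set and, by analyticity, for all $X\in\Spp$.

For small $G=X^{-1}$, the binomial series gives
\[
\rho(B,X)=B+\sum_{r\geq1}c_r(BG)^{2r-1}B,\qquad c_r\neq0\ \text{ for all } r .
\]
The homogeneous parts of the two sums agree as polynomials in the symmetric matrix $G$. Taking $G=yy^\top$ gives
\[
\sum_i(y^\top B_iy)^{2r}=\sum_i(y^\top\wt B_iy)^{2r},\qquad r\geq1 .
\]
For a dense set of $y$, distinct matrices among $0$, the $B_i$ and the $\wt B_i$ have distinct quadratic values at $y$. By the Vandermonde determinant, each matrix occurs equally often in the two groups.

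If prices agree as well, then $\sum_i\rho(B_i,X)(g_i-\wt g_i)=0$ by \eqref{eq:price}. The same argument gives $\sum_i(y^\top B_iy)^{2r-1}y^\top B_i(g_i-\wt g_i)=0$ for all $r\ge1$. Hence $B\sum_{i:B_i=B}(g_i-\wt g_i)=0$ for each $B$. The sum lies in the range of $B$, so it vanishes. \qed

\subsection{The equilibrium curve}\label{app:curve}

We let the observer trade an arbitrary portfolio $v$ in place of $e_1$, and use her slope $zvv^\top$ in place of $b$. Parameters are
\[
\omega=(\bB,v)\in\Omega:=\Spp^n\times(\R^d\setminus\{0\}).
\]
In terms of $Y_i=B_i-X_i$, the counterparties' equations become
\begin{equation}\label{eq:curve}
B_iY_i^{-1}B_i-Y_i=X:=zvv^\top+\sum_j(B_j-Y_j),\qquad 1\le i\le n .
\end{equation}
A \emph{solution} is any $\xi=(z,\bY)$ satisfying \eqref{eq:curve}, with $z\in\C$ and $Y_i$ complex, symmetric and invertible. Put $T_i=B_i^{-1}Y_i$, so that
\begin{equation}\label{eq:T}
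X=B_i(T_i^{-1}-T_i),\qquad X_i=B_i(\id-T_i).
\end{equation}
Where $X$ is invertible, so are $\id\pm T_i$, and we define
\[
G=X^{-1},\qquad \gamma=v^\top Gv,\qquad N_i=B_i^{-1}-(B_i+Y_i)^{-1}.
\]
From \eqref{eq:T},
\begin{gather}
N_iB_i=\id-(\id+T_i)^{-1}=GX_i,\qquad 2GB_i=(\id-T_i)^{-1}-(\id+T_i)^{-1},\label{eq:N}\\
\sum_iB_iN_i+zvv^\top G=\id.\label{eq:sum}
\end{gather}
Also $\tr(G\,\ud X_i)=\tr(N_i\,\ud B_i)+\frac12\,\ud\log\det(\id-T_i^2)$ along any family of solutions. Hence the locally defined function $\Psi:=\log\det X-\frac12\sum_i\log\det(\id-T_i^2)$ satisfies
\begin{equation}\label{eq:dPsi}
\ud\Psi=\gamma\,\ud z+2z\,v^\top G\,\ud v+\langle\bN,\ud\bB\rangle,\qquad\text{where}\quad\langle\bN,\bH\rangle:=\sum_i\tr(N_iH_i).
\end{equation}

A solution is \emph{regular} if the derivative of \eqref{eq:curve} in $\bY$ is invertible. This means that the system $\dot Y_i=T_i^\top(\sum_{j\neq i}\dot Y_j)T_i$ has no nonzero symmetric solution. The existence part of the next lemma follows the monotone iteration of~\cite{AK}.

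\begin{lem}\label{lem:positive}
For $n\ge3$, $d\geq1$, $\omega\in\Omega$ and $z\geq0$, there is exactly one real solution with all $X_i\succ0$. It is regular.
\end{lem}

\begin{proof}
Such solutions are the fixed points of $F_i(\bX)=(B_i^{-1}+X_{-i}^{-1})^{-1}$, where $X_{-i}=zvv^\top+\sum_{j\ne i}X_j$. The map $F$ is monotone and bounded by $\bB$. As $n\geq3$, we have $F_i(\epsilon\,\id,\dots,\epsilon\,\id)\succeq\epsilon\,\id$ for small $\epsilon>0$, and iteration gives a fixed point. For $0<s<1$ we have $F_i(s\bX)\succ sF_i(\bX)$. So for two fixed points, the largest $s$ with $s\bX\preceq\wt\bX$ is at least $1$, which gives uniqueness.

At the fixed point $T_i=X_{-i}^{-1}X_i$. The order-preserving linear map $\dot\bY\mapsto(T_i^\top(\sum_{j\ne i}\dot Y_j)T_i)_i$ sends $\bX$ to a tuple bounded by $X_iX_{-i}^{-1}X_i\prec X_i$. Its spectral radius is therefore less than one.
\end{proof}

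We call this the \emph{positive} solution. It is analytic and semialgebraic in $(\omega,z)$. We write $\gamma_\omega(z)$, $G(z)$ and $\bN(z)$ for the values there, and put $\bN^0=\bN(0)$.

In the Nash equilibrium of Section~\ref{sec:single}, with $v=e_1$, $X_0=zvv^\top$ and $\lambda=\lambda_\bB(b)$, we have
\begin{equation}\label{eq:dictionary}
1/z=1/b+\lambda,\qquad G(z)v=\frac{\Lambda_0^*v}{1+z\lambda},\qquad\gamma_\omega(z)=\frac{\lambda}{1+z\lambda}.
\end{equation}
So $(b,\lambda)$ and $(z,\gamma)$ determine each other, and distinct $b$ give distinct $z$. An analytic semialgebraic function on $[0,\infty)$ with infinitely many zeros vanishes. The hypothesis of Theorem~\ref{thm:main} therefore says that $\gamma_\omega=\gamma_{\wt\omega}$ on $[0,\infty)$.

For fixed $\omega$, a regular solution lies on exactly one irreducible component of the solution set. That component is a curve, with $z$ as a local coordinate at the point. Two regular solutions are \emph{linked} if they lie on the same component. Let $\mathcal C_\omega$ be the component that contains the positive solutions. We use three standard facts.

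\smallskip
(F1) \emph{A rational identity that holds along the positive solutions holds on $\mathcal C_\omega$.}

\smallskip
(F2) \emph{Being linked is an open condition on $(\omega,\xi,\xi')$.} Indeed, the regular points of an irreducible curve are connected. A path of regular points persists under small changes of $\omega$, by the implicit function theorem.

\smallskip
(F3) \emph{Consider a constructible condition, that is, a Boolean combination of polynomial equations, on quantities that depend analytically on a point of a connected real open set. If it holds on a set of positive measure, it holds on an open set of full measure.} Indeed, each equation holds either identically or on a closed null set.

\smallskip
Being linked is a constructible condition. To see this, note that by B\'ezout's inequality the components have degree at most some $L=L(n,d)$, and are cut out by polynomials of degree at most $L$; see~\cite{Hei83}. Such a polynomial vanishes on the component through a regular point $\xi$ if and only if it vanishes at $\xi$, along the curve, to order greater than $L^2$. Its Taylor coefficients are rational in $(\omega,\xi)$. Quantifier elimination over $\C$ now gives the claim.

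\subsection{Special points of a generic curve}\label{app:points}

From here on $d\geq2$, so that $\Omega$ is connected. The group $GL_d(\R)$ acts on $\Omega$ by $(B_i,v)\mapsto(MB_iM^\top,Mv)$, and preserves $\gamma_\omega$. For a matrix $A$ put $A\cdot\bB=(AB_i+B_iA^\top)_i$. These tuples form the tangent space $\mathcal T_\bB$ to the orbit of $\bB$.

If $B_1^{-1}B_2$ has simple spectrum, then $A\mapsto A\cdot\bB$ is injective. Indeed, after normalising $B_1=\id$, an element of the kernel is skew-symmetric and commutes with $B_2$.

By \eqref{eq:sum}, for every solution $\xi$ with $z=0$ and $X$ invertible,
\begin{equation}\label{eq:annihilate}
\langle\bN(\xi)-\bN^0,\bH\rangle=0\quad\text{for all }\bH\in\mathcal T_\bB .
\end{equation}

\begin{lem}\label{lem:generic}
There is an open set $\Omega^\circ\subseteq\Omega$ of full measure on which the following hold.
\begin{enumerate}
\item[(a)] The matrix $B_1^{-1}B_2$ has simple spectrum, and there is no nontrivial relation $\sum_ic_iB_i=0$ with integers $|c_i|\le n$.
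\item[(b)] The curve $\mathcal C_\omega$ contains a finite set of regular points $\xi$ with $z=0$ and $X$ invertible, called \emph{marked points}, such that over $\C$ the matrices $G(\xi)$ span all symmetric matrices, and the tuples $\bN(\xi)-\bN^0$ span the annihilator of $\mathcal T_\bB$.
\item[(c)] For each $i$, the curve $\mathcal C_\omega$ contains a real regular point with $z=-2/(v^\top B_i^{-1}v)$, at which $\gamma$ has a simple pole with residue $1-n/2$.
\end{enumerate}
\end{lem}

Part (a) is clear. For (b) and (c) we work near a diagonal market, and then apply (F3).

\begin{proof}[Proof of (b)]
\emph{Step 1: one security.} For $d=1$, $z=0$ and parameters $\beta\in(0,\infty)^n$, the solutions with total slope $x\neq0$ are given by
\begin{equation}\label{eq:scalar}
x=\beta_i(1/t_i-t_i)\quad\text{for all }i,\qquad\sum_i\frac{t_i}{1+t_i}=1 .
\end{equation}
Put $\alpha=(2-n)/n\in(-1,0)$. At $\beta=\one$ we use $n+1$ solutions. \emph{Type $0$} is the positive one, $t_i=1/(n-1)$. For $1\le r\le n$, \emph{type $r$} has $t_r=\alpha$ and $t_i=-1/\alpha$ for $i\neq r$, with $x=x_*:=1/\alpha-\alpha<0$. Define
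\[
J(t,t')=\diag(u_1,\dots,u_n)-\one\one^\top,\qquad u_i=1+\frac1{t_it_i'} .
\]
If no $u_i$ vanishes, $J$ is invertible exactly when $\sum_i1/u_i\neq1$. A scalar solution is regular when $J(t,t)$ is invertible. For $t'=t$, the sum equals $n/(1+(n-1)^2)<1$ for type $0$, and $1+(n-2)/(1+\alpha^2)>1$ for the other types.

All types therefore continue analytically to $\beta$ in a ball $V$ around $\one$. We take $V$ so small that $x$ keeps its sign, and that the vectors $\bN\in\R^n$ of types $1,\dots,n$ remain affinely independent. They are so at $\one$, where $N_i=t_i/(1+t_i)$.

\smallskip
\emph{Step 2: pairs of securities.} At a diagonal solution of a diagonal market, the linearisation of \eqref{eq:curve} splits over the matrix entries. If securities $k$ and $l$ have scalar data $(\beta,t,x)$ and $(\beta',t',x')$, the block of entry $(k,l)$ is $J(t,t')$, up to sign.

Let $k\neq l$ and $z=0$, and perturb the $(k,l)$ and $(l,k)$ entries of $B_i$ at rate $h_i$. Write $y_i$, $\dot X$, $\dot G$ and $\dot N_i$ for the rates of change of that entry of $Y_i$, $X$, $G$ and $N_i$. Then
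\begin{gather}
\dot X=h_i(1/t_i+1/t_i')-u_iy_i=\sum_j(h_j-y_j),\label{eq:lin}\\
\dot G=-\frac{\dot X}{xx'},\qquad\beta_i\beta_i'\,\dot N_i=-h_i+\frac{h_i+y_i}{(1+t_i)(1+t_i')}.\notag
\end{gather}
These rates are functions of the pair $(r,s)$ of types. A \emph{mixed difference} of such a function $\phi$ is an expression $\phi(r,s)-\phi(r,s')-\phi(r',s)+\phi(r',s')$. We claim that, for almost every $(\beta,\beta',h)\in V\times V\times\R^n$:
\begin{enumerate}
\item[(i)] $J(t,t')$ is invertible for all pairs of types;
\item[(ii)] the mixed differences of $\dot\bN\in\R^n$ span at least $n-2$ dimensions;
\item[(iii)] some mixed difference of $\dot G$ is nonzero.
\end{enumerate}

For (i), note that \eqref{eq:scalar} expresses $\beta$ through $(x,t)$. So for each type, as $\beta$ varies, $t$ covers an open piece of the hypersurface $\sum_it_i/(1+t_i)=1$. This is a hyperplane in the coordinates $t_i/(1+t_i)$. The rational function $\det J$ does not vanish identically on the product of two such hyperplanes, by Step 1. Hence it does not vanish identically on any open piece, and (i) follows by analyticity.

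For (ii) and (iii), again by analyticity, one example suffices. We use only nonzero types, and take
\[
\beta=\one,\qquad\beta_i'=1+i\eta,\qquad h_i=(i-1)(i-2),\qquad\eta\to0 .
\]
For $r=s$, the matrix $J$ is invertible at $\eta=0$, so $y$ is bounded. For $r\neq s$, exactly $u_r$ and $u_s$ vanish at $\eta=0$, and the kernel of $J$ there is spanned by $w=e_r-e_s$. Subtracting the scalar equations gives $(t_i'-t_i)u_i=x/\beta_i-x'/\beta_i'$. Put $\kappa=-\alpha-1/\alpha>0$, so that $t_r'-t_r\to\kappa$ and $t_s'-t_s\to-\kappa$. Then
\[
w^\top Jw=u_r+u_s=\eta\,x_*(r-s)/\kappa+O(\eta^2).
\]
As $J$ is symmetric, $\eta J^{-1}\to\kappa\,ww^\top/(x_*(r-s))$. By \eqref{eq:lin}, $Jy$ is bounded and $w^\top Jy\to x_*(h_r-h_s)$. Therefore, for all nonzero $r$ and $s$,
\[
\eta y\to\kappa\,\nu(r,s),\qquad\eta\dot\bN\to\frac{\kappa\,\nu(r,s)}{(1+\alpha)(1-1/\alpha)},\qquad\nu(r,s):=(r+s-3)(e_r-e_s).
\]
For $3\le s\le n$, we have
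\[
\nu(1,2)-\nu(1,s)-\nu(2,2)+\nu(2,s)=(2-s)e_1+(s-1)e_2-e_s .
\]
These $n-2$ vectors are independent, which proves (ii).

For the pairs $(1,2)$ and $(2,1)$ we have $\eta y\to0$ and $u_1=O(\eta)$, so $\dot X=-u_1y_1\to0$. For the pairs $(1,1)$ and $(2,2)$, eliminating $y$ from \eqref{eq:lin} at $\eta=0$ gives
\[
-\frac{n-2}{1+\alpha^2}\,\dot X=\sum_ih_i\frac{(1-t_i)^2}{1+t_i^2}=\frac{(1+\alpha)^2}{1+\alpha^2}\sum_{i\geq3}h_i>0 .
\]
In all four cases $xx'\to x_*^2$. The mixed difference of $\dot G$ over these pairs has a nonzero limit, which proves (iii).

\smallskip
\emph{Step 3: spanning.} Choose $\beta^1,\dots,\beta^d\in V$, each with distinct entries, and vectors $h^{kl}$, so that (i)--(iii) hold for each pair $k<l$. Let $D_i=\diag(\beta_i^1,\dots,\beta_i^d)$, and let $H_i$ be symmetric with zero diagonal and entries $h_i^{kl}$. Each assignment $\sigma\in\{0,\dots,n\}^d$ of types to securities gives a regular solution for $\bD$ at $z=0$. It continues to a solution $\xi_\sigma(\bB)$ at $z=0$ for $\bB$ near $\bD$, and $\sigma=0$ gives the positive one.

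Take $\bB=\bD+\epsilon\bH$ and let $\epsilon\to0$. Differences of $\bN(\xi_\sigma)$ in the coordinate $\sigma_k$ converge to tuples supported on the entry $(k,k)$. By Step 1, they span at least $n-1$ dimensions.

Next take mixed differences in $(\sigma_k,\sigma_l)$. At order zero, each entry depends on at most one coordinate of $\sigma$, so it cancels. At order $\epsilon$, the entry $(k',l')$ depends only on $(\sigma_{k'},\sigma_{l'})$, so it cancels unless $\{k',l'\}=\{k,l\}$. After division by $\epsilon$, the limits are thus supported on that entry, and span at least $n-2$ dimensions.

For small $\epsilon\neq0$, the differences of the $\bN(\xi_\sigma)$ therefore have rank at least
\[
d(n-1)+\binom d2(n-2)=\frac{nd(d+1)}2-d^2 .
\]
Under (a), this is the dimension of the annihilator of $\mathcal T_\bB$, which contains them by \eqref{eq:annihilate}. In the same way the $G(\xi_\sigma)$ span all symmetric matrices. For the diagonal entries one uses that $x$ differs between types $0$ and $1$, and for the others (iii). Both rank conditions hold on open sets of markets arbitrarily close to $\bD$.

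\smallskip
\emph{Step 4: linking.} Let $\sigma$ and $\sigma'$ differ only in coordinate $k$. For $\omega=(\bD,e_k)$, we obtain solutions by freezing the other securities and letting security $k$ run over the curve
\begin{equation}\label{eq:scalarcurve}
t_i^2+(x/\beta_i^k)\,t_i-1=0\quad\text{for all }i,\qquad z=x-\sum_i\beta_i^k(1-t_i).
\end{equation}
This curve is irreducible. Indeed, the discriminants have simple and pairwise distinct zeros $x=\pm2\sqrt{-1}\,\beta_i^k$, so a loop in $x$ can exchange the two roots of any one equation and fix the others.

Hence $\xi_\sigma$ and $\xi_{\sigma'}$ are linked at $(\bD,e_k)$, and by (F2) at all nearby $(\bB,v)$. Since $z=0$, these points do not depend on $v$. By (F3), applied to $v$ with $\bB$ fixed, they are linked for almost every $v$. Changing one coordinate at a time, we see that all $\xi_\sigma(\bB)$ lie on $\mathcal C_{(\bB,v)}$, for every $\bB$ near $\bD$ and almost every $v$.

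Finally, consider the condition that there exist $(n+1)^d$ regular points with $z=0$ and $X$ invertible, which are linked to the positive solution at $z=0$ and satisfy the two rank conditions. It is constructible in $\omega$ and that solution. It holds on a set of positive measure, and (F3) completes the proof.
\end{proof}

\begin{proof}[Proof of (c)]
Fix $i$, and put
\[
u=B_i^{-1}v,\qquad R_j=\frac{B_juu^\top B_j}{u^\top B_ju}.
\]
The matrices $B_j-R_j$ are positive definite on $u^\perp$ and vanish on $u$. They form a market on $u^\perp$. Let $\bar\bY$ be its positive solution at $z=0$, with total slope $\bar X$. Set
\[
Y_i=\bar Y_i-R_i,\qquad Y_j=\bar Y_j+R_j\quad(j\neq i),\qquad z=\zeta:=-\frac2{v^\top B_i^{-1}v}.
\]
In the decomposition $\R^d=u^\perp\oplus\R B_ju$, both $B_j$ and $Y_j$ are block diagonal, and their last blocks agree up to sign. Hence $B_jY_j^{-1}B_j-Y_j=\bar X$. Since $\zeta vv^\top=-2R_i$, we have a real solution, with $X=\bar X$ and $T_ju=\pm u$. It depends analytically on $\omega$.

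At $\omega=(\bD,e_1)$ this solution is diagonal. The first security has $x=0$, $t_i=-1$ and $t_j=1$ for $j\ne i$. The other securities have type $0$, with all $t_j\in(0,1)$. For the block $J$ of entry $(1,1)$, the sum in the invertibility criterion of Step 1 is $n/2\neq1$. For every other block it is less than $1$, by termwise comparison with \eqref{eq:scalar}. So the solution is regular. It lies on the curve \eqref{eq:scalarcurve} through the positive solutions. By (F2) and (F3), it is regular and lies on $\mathcal C_\omega$ for an open set of $\omega$ of full measure.

Now differentiate \eqref{eq:curve} in $z$ at this point. As $T_ju=\pm u$, we obtain
\[
u^\top\dot Xu=-2u^\top\dot Y_ju\quad\text{for all }j,\qquad u^\top\dot Xu=(v^\top u)^2-\sum_ju^\top\dot Y_ju .
\]
Therefore $(1-n/2)\,u^\top\dot Xu=(v^\top u)^2>0$. The kernel of $\bar X$ is $\R u$, so $G$ has a simple pole with residue $uu^\top/(u^\top\dot Xu)$. The residue of $\gamma$ is $1-n/2$.
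\end{proof}

\subsection{Recognising the special points}\label{app:residue}

We shall transport these points to a second market, where the corresponding solution could a priori be singular. The next lemma controls its behaviour through the scalar $\gamma$. For $S\subseteq\{1,\dots,n\}$, write $B_S=\sum_{i\in S}B_i$.

\begin{lem}\label{lem:residue}
Let $\omega\in\Omega$. Let $\bY(z)$ be meromorphic near $z=\zeta$ and satisfy \eqref{eq:curve}, with $\det X$ and the $\det Y_i$ not identically zero.
\begin{enumerate}
\item If $\gamma$ and all $N_i$ are holomorphic at $\zeta$, then so is $G$, and $G(\zeta)$ is determined by $B_1$ and $N_1(\zeta)$.
\item If $\zeta\ne0$ is real, $\bY(z)$ is real for real $z$, and $\gamma$ has residue $1-n/2$ at $\zeta$, then $\zeta=-2/(v^\top B_S^{-1}v)$ for some nonempty $S$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\cO$ be the ring of holomorphic germs at $\zeta$, and let $\ord$ denote the order at $\zeta$. Write $X$ in Smith form $U\diag((z-\zeta)^{m_k})U'$, with $U$ and $U'$ invertible over $\cO$. Put $\mu^\pm=\sum_k\max(\pm m_k,0)$. We first show that, in both cases,
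\begin{equation}\label{eq:residue}
\operatorname{res}_\zeta\gamma=(1-n/2)\,\mu^+ .
\end{equation}

There is $c\in\C$ such that all $Z_i:=(T_i-c\,\id)^{-1}$ are holomorphic. In case (1), take $c=-1$ and use \eqref{eq:N}. In case (2), take $c=\sqrt{-1}$. Then $B_i^{1/2}T_iB_i^{-1/2}$ is real symmetric for real $z$, so the meromorphic function $Z_i$ is bounded on the real axis.

Let $P_i(z)$ be the Riesz projection of $Z_i(z)$ for the eigenvalues that tend to $0$ as $z\to\zeta$. It is holomorphic and commutes with $T_i$. Moreover, $T_i^{-1}P_i$ and $T_i(\id-P_i)$ are holomorphic.

Consider $\mathcal K=\{y\in\cO^d: Xy\in\cO^d\}$ and $\mathcal Q=\cO^d/\mathcal K$. The latter is a complex vector space of dimension $\mu^-$. By \eqref{eq:T}, for each $i$,
\[
\mathcal K=T_i^{-1}P_i\,\cO^d\oplus T_i(\id-P_i)\,\cO^d .
\]
So $P_i$ induces a projection on $\mathcal Q$. Its rank $r_i$ is the order of the determinant of $T_i^{-1}$ on $P_i\cO^d$. Likewise, $\mu^--r_i$ is the order of the determinant of $T_i$ on $(\id-P_i)\cO^d$. Thus $\ord\det T_i=\mu^--2r_i$.

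Next, the matrix
\[
X_i-XP_i=B_i\big(\id-T_i(\id-P_i)-T_i^{-1}P_i\big)
\]
is holomorphic. Summing over $i$ shows that $X(\id-\sum_iP_i)$ is holomorphic, so $\sum_iP_i$ is the identity on $\mathcal Q$. Taking traces gives $\sum_ir_i=\mu^-$. Hence $\sum_i\ord\det T_i=(n-2)\mu^-$.

By \eqref{eq:dPsi} we have $\gamma=\ud\Psi/\ud z$, and $\det(\id-T_i^2)=\det X\det T_i/\det B_i$. Therefore
\[
\operatorname{res}_\zeta\gamma=(1-n/2)\ord\det X-\tfrac12\sum_i\ord\det T_i .
\]
Since $\ord\det X=\mu^+-\mu^-$, this is \eqref{eq:residue}.

In case (1) we get $\mu^+=0$, so $G$ is holomorphic. With $W=\id-2N_1B_1$, \eqref{eq:N} gives $4GB_1=W^{-1}-W$. So $W(\zeta)$ is invertible, and determines $G(\zeta)$.

In case (2) we get $\mu^+=1$, so $G$ has a simple pole whose residue $R$ has rank one. Let $E_i$ be the Riesz projection of $Z_i$ for the eigenvalues that tend to $(-1-c)^{-1}$. By \eqref{eq:N},
\[
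N_iB_i-2GB_iE_i=\id-(\id+T_i)^{-1}(\id-E_i)-(\id-T_i)^{-1}E_i,
\]
and the right side is holomorphic. The rank-one matrix $RB_i$ commutes with the projection $E_i(\zeta)$, so their product is $0$ or $RB_i$. Thus the residue of $N_i$ is $2R$ for $i$ in some set $S$, and zero otherwise. Taking residues in \eqref{eq:sum} gives $(2B_S+\zeta vv^\top)R=0$. As $\zeta\,v^\top Rv\neq0$, the set $S$ is nonempty. Multiplying by $v^\top B_S^{-1}$ on the left and by $v$ on the right gives the claim.
\end{proof}

\subsection{Infinitesimal identification}\label{app:local}

Let $\psi(\omega,z)=\int_0^z\gamma_\omega(s)\,\ud s$. By \eqref{eq:dPsi}, its derivative in $\omega$, in the direction $(\bH,y)$, is the function
\begin{equation}\label{eq:ell}
\ell_{\bH,y}(z)=\langle\bN(z)-\bN^0,\bH\rangle+2z\,y^\top G(z)v,\qquad z\geq0 .
\end{equation}
Let $\mathcal L_\omega$ be the real vector space of these functions. By invariance, $\ell_{\bH,y}=0$ in the orbit directions $(A\cdot\bB,Av)$. Every $y$ is of the form $Av$, so $\mathcal L_\omega$ is spanned by the entries of $\bN(z)-\bN^0$.

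The orbits have dimension $d^2$ on a dense set, where $\dim\mathcal L_\omega\le\dim\Omega-d^2=m$. By lower semicontinuity of rank,
\begin{equation}\label{eq:rank}
\dim\mathcal L_\omega\le m(n,d)\quad\text{for every }\omega\in\Omega .
\end{equation}
This bound also holds when $d=1$.

\begin{lem}\label{lem:local}
For $\omega\in\Omega^\circ$, we have $\ell_{\bH,y}=0$ only in the orbit directions. Hence $\dim\mathcal L_\omega=m$.
\end{lem}

\begin{proof}
By (F1), the identity $\ell_{\bH,y}=0$ holds on $\mathcal C_\omega$. At the marked points it gives $\bH\in\mathcal T_\bB$. Subtracting an orbit direction, we may assume that $\bH=0$. Then $y^\top Gv=0$ on $\mathcal C_\omega$. The values of $G$ at the marked points span all symmetric matrices, so $y=0$.
\end{proof}

\subsection{Global identification}\label{app:global}

Call two parameters \emph{equivalent} if they differ by the action of $GL_d(\R)$ and a relabelling. Call them \emph{twins} if they are not equivalent but have the same function $\gamma$.

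\begin{lem}\label{lem:global}
Almost no $\omega\in\Omega$ has a twin of size $(\wt n,\wt d)$ with $3\le\wt n\le n$ and $\wt d\le d$.
\end{lem}

\begin{proof}
\emph{Step 1: a family of generic twins.} Suppose that the claim fails for some $(\wt n,\wt d)$. Being twins is a semialgebraic relation. A semialgebraic set of positive measure has interior points, a semialgebraic relation admits a semialgebraic selection, and such a selection is analytic on a dense open set~\cite{BCR98}. So there is an analytic map $\Theta_0$, defined near some $\omega_0\in\Omega^\circ$, that sends each parameter to a twin.

By Lemma~\ref{lem:local}, we can choose $z_1,\dots,z_m$ such that $\Gamma=(\psi(\cdot,z_1),\dots,\psi(\cdot,z_m))$ is a submersion at $\omega_0$. As $\Gamma\circ\Theta_0=\Gamma$, it is also a submersion at $\wt\omega_0=\Theta_0(\omega_0)$. By \eqref{eq:rank}, $m(\wt n,\wt d)\geq m(n,d)$. The function \eqref{eq:m} is strictly increasing in both arguments, so the sizes agree.

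Equivalence is a closed relation, since the equation $\sum_i\wt B_i=M(\sum_iB_i)M^\top$ keeps $M$ and $M^{-1}$ locally bounded. Choose neighbourhoods $O\subseteq\Omega^\circ$ of $\omega_0$ and $\wt O\supseteq\Theta_0(O)$ of $\wt\omega_0$ such that no point of $O$ is equivalent to a point of $\wt O$. We may assume that $\Gamma$ is a submersion on both, with connected fibres in $\wt O$. By \eqref{eq:rank}, every $\psi(\cdot,z)$ is constant on these fibres. So any $\omega\in O$ and $\wt\omega\in\wt O$ with the same value of $\Gamma$ are twins. Since $\Gamma(O)$ is open and $\Omega^\circ$ is dense, we may pick such a pair with \emph{both} members in $\Omega^\circ$.

Through the two markets of this pair, take affine spaces $\mathcal S$ and $\wt{\mathcal S}$ complementary to $\mathcal T_\bB$ and $\mathcal T_{\wt\bB}$. By Lemma~\ref{lem:local}, $\Gamma$ restricts to local diffeomorphisms on $\mathcal S\times\R^d$ and $\wt{\mathcal S}\times\R^d$. We obtain an analytic local diffeomorphism
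\[
\Theta:\mathcal S\times\R^d\to\wt{\mathcal S}\times\R^d,\qquad(\bB,v)\mapsto(\wt\bB,\wt v),
\]
which matches twins in $\Omega^\circ$. From now on the two markets play symmetric roles, and we work on small connected neighbourhoods.

\smallskip
\emph{Step 2: transporting the curve.} Differentiating $\psi(\omega,z)=\psi(\Theta(\omega),z)$ gives
\begin{equation}\label{eq:chain}
\ell_{\bH,y}=\wt\ell_{\wt\bH,\wt y},\qquad\text{where }(\wt\bH,\wt y)=\ud\Theta(\bH,y).
\end{equation}
Hence $\mathcal L_\omega=\mathcal L_{\wt\omega}$. Along the positive solutions, $\wt\bN(z)$ is therefore a real affine function of $\bN(z)$. Use this affine function to define $\wt\bN$ on all of $\mathcal C_\omega$, and put $\wt Y_i=(\wt B_i^{-1}-\wt N_i)^{-1}-\wt B_i$. These are rational functions on $\mathcal C_\omega$ with real coefficients. By (F1), they satisfy the equations \eqref{eq:curve} of the second market, as well as $\wt\gamma=\gamma$ and \eqref{eq:chain}.

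At a marked point $\xi$ of $\mathcal C_\omega$, the functions $\bN$ and $\gamma$ are holomorphic, and hence so are $\wt\bN$ and $\wt\gamma$. By Lemma~\ref{lem:residue}(1), so is $\wt G$. Since $z=0$ there, \eqref{eq:chain} becomes
\begin{equation}\label{eq:marked}
\langle\bN(\xi)-\bN^0,\bH\rangle=\langle\wt\bN(\xi)-\wt\bN^0,\wt\bH\rangle .
\end{equation}
By \eqref{eq:sum}, $\wt\bN(\xi)-\wt\bN^0$ annihilates $\mathcal T_{\wt\bB}$. By symmetry, \eqref{eq:marked} also holds at the marked points of $\mathcal C_{\wt\omega}$.

\smallskip
\emph{Step 3: $\wt\bB$ does not depend on $v$.} Take $\bH=0$ in \eqref{eq:marked}, at the marked points of $\mathcal C_{\wt\omega}$. Lemma~\ref{lem:generic}(b) gives $\wt\bH\in\mathcal T_{\wt\bB}$. As $\wt\bH$ is tangent to $\wt{\mathcal S}$, it vanishes. So $\ud\Theta$ is block triangular. It follows that $\bB\mapsto\wt\bB$ is a local diffeomorphism from $\mathcal S$ to $\wt{\mathcal S}$, and that $v\mapsto\wt v$ is a local diffeomorphism for fixed $\bB$.

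\smallskip
\emph{Step 4: $\wt v$ is linear in $v$.} Fix $\bB$, and hence $\wt\bB$. By (F2), one set of marked points serves for all nearby $v$. For such a point $\xi$, the values of $\wt\bN(\xi)-\wt\bN^0$ on the tangent space of $\wt{\mathcal S}$ are given by \eqref{eq:marked}. By Step 3, they do not depend on $v$. Its values on $\mathcal T_{\wt\bB}$ are zero. So $\wt\bN(\xi)$ is independent of $v$ and, by Lemma~\ref{lem:residue}(1), so is $\wt G(\xi)$.

The identity $\gamma=\wt\gamma$ now gives
\[
v^\top G(\xi)\,v=\wt v^{\,\top}\wt G(\xi)\,\wt v,
\]
with constant matrices on both sides. The $G(\xi)$ span all symmetric matrices, so $v_kv_l=Q_{kl}(\wt v)$ for some complex quadratic forms $Q_{kl}$. As $\wt v$ ranges over an open set, $Q_{kk}Q_{ll}=Q_{kl}^2$ as polynomials.

If $Q_{kk}$ were not the square of a linear form, it would be square-free, and so would divide $Q_{kl}$. Then $v_l/v_k$ would be constant for $l\neq k$, which is absurd. Hence each $v_k$ is linear in $\wt v$. That is, $\wt v=Mv$ for a real invertible matrix $M$.

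\smallskip
\emph{Step 5: matching the traders.} Fix $i$. Near the point of Lemma~\ref{lem:generic}(c), the transported solution $\wt\bY$ is meromorphic in $z$, and is real for real $z$. By Lemma~\ref{lem:residue}(2), for every nearby $v$ there is a nonempty $S$ with
\[
v^\top B_i^{-1}v=v^\top M^\top\wt B_S^{-1}Mv .
\]
One $S$ serves for a set of $v$ of positive measure, and so $MB_iM^\top=\wt B_S$.

Thus $MB_iM^\top=\sum_jU_{ij}\wt B_j$ for a matrix $U$ with entries in $\{0,1\}$. By symmetry, $\wt B_j=\sum_i\wt U_{ji}MB_iM^\top$ for another such matrix $\wt U$. Lemma~\ref{lem:generic}(a) gives $U\wt U=\id$. A $0$--$1$ matrix with a nonnegative inverse is a permutation matrix. So $\omega$ and $\Theta(\omega)$ are equivalent, which is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:end}

The conclusions of Lemmas~\ref{lem:local} and~\ref{lem:global} are invariant under $GL_d(\R)$, which acts transitively on $v$. By Fubini's theorem, they hold at $(\bB,e_1)$ for almost every $\bB$. We may also assume that the compressions of $B_1$ and $B_2$ to $e_1^\perp$ have simple relative spectrum. With \eqref{eq:dictionary}, Lemma~\ref{lem:global} gives (1).

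For (2), undo the repackaging. The two markets then differ only in their valuations, by $a_i=M^\top\wt g_i-g_i$. By \eqref{eq:price} and \eqref{eq:N}, their prices differ by $\sum_iN_i(z)B_ia_i$. The first coordinate of this vector vanishes for infinitely many $z$, and hence for all $z$. So $\ell_{\bH,0}=0$ for
\[
H_i=e_1(B_ia_i)^\top+(B_ia_i)e_1^\top .
\]
By Lemma~\ref{lem:local}, $\bH=A\cdot\bB$ with $Ae_1=0$. Let $\Pi$ be the orthogonal projection on $e_1^\perp$. Then $A=A\Pi$ and $\Pi H_i\Pi=0$. The injectivity noted at the start of \S\ref{app:points}, applied to the compressed matrices, gives $\Pi A=0$. Thus $A=e_1a^\top$ with $a_1=0$. Comparing the two expressions for $H_i$ gives $a_i=a$ for all $i$.

For (3), we have $\wt G(z)e_1=M^{-\top}G(z)e_1$. By \eqref{eq:dictionary}, this equals $G(z)e_1$ for infinitely many $z$, and hence for all $z$. The vectors $G(z)e_1$ span $\R^d$, since $\ell_{0,y}\neq0$ for $y\neq0$ by Lemma~\ref{lem:local}. So $M=\id$. If all prices agree, then (2) applies. The prices differ by $\sum_iN_iB_ia=a-zGe_1a_1=a$, so $a=0$. \qed

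\subsection{Proof of Proposition~\ref{prop:finite}}\label{app:finite}

By invariance we may let $v$ vary. By \eqref{eq:dictionary} we may observe $\gamma_\omega$ at given values of $z$, since for fixed $\omega$ the smooth map $z\mapsto b$ sends null sets to null sets.

The functions in $\mathcal L_\omega$ vanish at $0$. For $\omega\in\Omega^\circ$, their derivatives therefore also form a space of dimension $m$. By analyticity, the map
\[
\Gamma_{\mathbf z}(\omega)=(\gamma_\omega(z_1),\dots,\gamma_\omega(z_m))
\]
is a submersion at $\omega$ for almost every $(\omega,\mathbf z)$. At such a point, the level set of its first $m-1$ coordinates has dimension $d^2+1$. An equivalence class has dimension at most $d^2$, which proves the negative statement.

Preimages of null sets under submersions are null. By Sard's theorem, $\Gamma_{\mathbf z}(\omega)$ is thus a regular value for almost every $(\omega,\mathbf z)$. Its fibre is a semialgebraic manifold, with finitely many connected components. By \eqref{eq:rank}, the whole function $\gamma$ is constant along each component. So only finitely many functions $\gamma_{\wt\omega}$ match the first $m$ observations. Each one that differs from $\gamma_\omega$ agrees with it at finitely many points, and is excluded by almost every $z_{m+1}$. Lemma~\ref{lem:global} completes the proof. \qed

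\end{document}
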